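# Critical Exponents for the $L^p$-Universality of Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $L^p$ approximation theorems for neural ordinary differential equations (NODEs) do not distinguish between finite exponents. We ask whether a NODE architecture can be universal for one finite $p$ and fail for another, and we determine all the possibilities. In every dimension $d\ge2$, each interval $[1,\kappa)$ or $[1,\kappa]$ is exactly the set of exponents for which some invertible network of NODEs is universal. A two-dimensional space of smooth Lipschitz vector fields suffices, and neither the number of fields nor the dimension can be lowered. We also obtain every threshold from finitely many explicit ReLU networks. Finally, we exhibit driftless analytic systems that interpolate all finite data sets and still have a threshold, which comes from the $\log\log$ theorem of complex analysis.

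## 1 Introduction

*Neural ordinary differential equations* (NODEs) [1] build invertible maps by composing flows of vector fields. Li et al. [2] gave conditions under which these maps are universal approximators in $L^p$. Teshima et al. [3] proved universality in the $\sup$-norm for a large class of diffeomorphisms.

One argument offered in [3, Appendix C] for the $\sup$-norm is that an $L^p$ guarantee may depend on $p$. It is illustrated there by a sequence of maps that converges in $L^1$ and in no higher $L^p$. A badly chosen sequence, however, says little about an architecture, which may contain a better one. Indeed, NODEs are closed under composition. If an approximator throws a few inputs far away, one expects that further layers of a universal architecture can bring them back. Can an architecture really be universal for the mean absolute error and not for the mean squared error?

In this work, we show that it can, and we classify the sets of exponents that occur for the model of [3]. In dimension one, the setting of the example in [3], all exponents are equivalent. In every higher dimension, the only restriction is the one imposed by Hölder's inequality. Two further constructions show that the phenomenon also occurs for finite ReLU networks, and for driftless systems without an affine output layer.

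## 2 Preliminaries and goal

This section fixes the models and the notion of universality, following [3].

### 2.1 Neural ordinary differential equations (NODEs)

Let $\mathrm{Lip}(\mathbb R^d)$ be the set of Lipschitz vector fields on $\mathbb R^d$, and let $\mathrm{Aff}$ be the group of invertible affine maps. A locally Lipschitz field $f$ is *complete* if its flow $\Phi_f^t$ exists for all $t\in\mathbb R$. Lipschitz fields are complete.

**Definition 1 (Models).** For a set $\mathcal H$ of complete fields, put
$$\mathrm{Flow}_{\mathcal H}:=\{\Phi^1_{f_k}\circ\cdots\circ\Phi^1_{f_1}\mid k\ge1,\ f_1,\dots,f_k\in\mathcal H\},$$
$$\mathrm{INN}_{\mathcal H}:=\{W\circ g\mid W\in\mathrm{Aff},\ g\in\mathrm{Flow}_{\mathcal H}\}.$$

For $\mathcal H\subset\mathrm{Lip}(\mathbb R^d)$, the second set is the model of [3]. The first is the same model without its affine layer.

### 2.2 Goal: the exponents of universality

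Let $\mathcal D^2$ consist of the $C^2$-diffeomorphisms $F:U_F\to F(U_F)\subset\mathbb R^d$ whose domain $U_F\subset\mathbb R^d$ is open and $C^2$-diffeomorphic to $\mathbb R^d$. We write $\|\cdot\|_{p,K}$ for the $L^p$-norm on $K$, with $p=\infty$ denoting the $\sup$-norm.

**Definition 2 (Exponent set).** For a model $\mathcal M$, let $E(\mathcal M)$ be the set of $p\in[1,\infty]$ such that $\inf_{g\in\mathcal M}\|g-F\|_{p,K}=0$ for every $F\in\mathcal D^2$ and every compact $K\subset U_F$.

By Hölder's inequality, $E(\mathcal M)$ is an *initial interval*: a set of the form $[1,\kappa)$ or $[1,\kappa]$ with $1\le\kappa\le\infty$. We call $\kappa$ the *critical exponent*.

For $d\ge2$ and $p<\infty$, the choice of $\mathcal D^2$ is immaterial. In that case $p\in E(\mathcal M)$ if and only if $\mathcal M$ is dense in $L^p(K;\mathbb R^d)$ for every compact $K$ (see [10], or Lemma 2 below).

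**Our goal.** We determine which initial intervals are exponent sets of NODE architectures.

## 3 Main results

Our first result is the classification for the model of [3].

**Theorem 1 (Exponent sets of NODEs).**

1. *Let $d\ge2$, and let $I$ be any initial interval. There is a two-dimensional linear space $\mathcal H$ of smooth vector fields, bounded together with all their derivatives, such that $E(\mathrm{INN}_{\mathcal H})=I$.*
2. *If $d\ge2$ and $\mathcal H$ consists of multiples of one Lipschitz field, then $E(\mathrm{INN}_{\mathcal H})=\emptyset$.*
3. *If $d=1$ and $\mathcal H\subset\mathrm{Lip}(\mathbb R)$, then $E(\mathrm{INN}_{\mathcal H})$ is $\emptyset$ or $[1,\infty]$.*

For instance, some architecture is universal for the mean squared error and for no $p>2$. Since $\mathcal H$ is a linear space, each of its blocks can be run for any length of time, in either direction.

The fields in Theorem 1 are built from infinitely many pieces. Finite networks already have every critical exponent.

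**Theorem 2 (ReLU networks).** *Let $d\ge2$ and $1<\kappa<\infty$. There are convex cones $\mathcal H\subset\mathcal H'$, each generated by finitely many explicit ReLU networks, such that*
$$E(\mathrm{INN}_{\mathcal H})=E(\mathrm{Flow}_{\mathcal H'})=[1,\kappa).$$
*Moreover, let $F(x)=x+x_2^2e_1$ and $K=[8,9]\times[0,1]^{d-1}$. In either model, $\|G_m-F\|_{1,K}\to0$ implies $\|G_m-F\|_{q,K}\to\infty$ for every $q>\kappa$.*

Thus, for $\kappa<2$, driving the absolute error to zero forces the squared error to infinity.

Theorem 1 uses the affine layer, and Theorem 2 uses fields that cannot be reversed. Both features can be removed if we allow complete fields that are only locally Lipschitz.

**Theorem 3 (Driftless systems).** *Let $d\ge4$ be even and $1\le\kappa<\infty$. There are finitely many complete real-analytic vector fields on $\mathbb R^d$ such that the set $\mathcal H$ of their real multiples satisfies*
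$$E(\mathrm{Flow}_{\mathcal H})=[1,\kappa].$$
*The group $\mathrm{Flow}_{\mathcal H}$ carries any finite list of distinct points to any other such list of the same length. Nevertheless, there is a rotation $O$ such that, on the unit ball, every sequence in $\mathrm{Flow}_{\mathcal H}$ converging to $O$ in $L^1$ has $L^q$-error tending to infinity for all $q>\kappa$.*

**Proof outline.** All three positive statements start from a rearrangement of small cells by shears (Lemma 1). The issue is how far the remaining inputs are thrown.

For Theorem 1, we let diffeomorphisms of the line act on the first coordinate, and we conjugate this action by a fixed map $h$. Distant parts of $h$ contain copies of a dense sequence of targets. However, $h$ sends every distant coordinate hyperplane to a surface with a tall, thin spike. The blocks only choose among these hyperplanes, and the affine layer cannot shrink the spike relative to the rest.

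For Theorem 2, a drift brings almost every point to the origin, but it expels a half-hyperplane. After time $T$, a mass $e^{-\kappa T}$ lies at distance of order $e^T$.

For Theorem 3, we use holomorphic shears of $\mathbb C^{d/2}$. They can separate cells across gaps of width $\delta$ with $\log\log\|g\|=O(\delta^{-1}\log\delta^{-1})$. On the other hand, an $L^s$-bound on $\log\log\|g\|$ with $s>1$ forces every limit to be holomorphic. A radial change of coordinates moves the threshold $s=1$ to $p=\kappa$.

## 4 Related work and Discussion

We place the results in the literature and record the origin of the tools.

**$L^p$-universality of NODEs.** The conditions of Li et al. [2], the affine-invariant families of Cheng et al. [6], and the control families of Duan and Cai [7] give universality for all finite $p$ together. So does the recent criterion of Cai and Tai [8], which characterizes uniform approximation under full affine control. To our knowledge, no NODE architecture with a nonempty exponent set and a finite critical exponent was known.

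**Separations between notions of universality.** The $\sup$-norm result of [3] was extended to Sobolev norms in [5]. The closest work to ours is [6], which shows that universal interpolation and $L^p$-universality do not imply each other. The relation between interpolation and approximation of distributions is studied in [9]. Theorem 3 shows that exact interpolation and $L^\kappa$-universality, even together, imply nothing at larger exponents.

**Linear models.** A linear model with a critical exponent is easy to obtain: take the kernel of a functional that is continuous on $L^q$ but not on $L^p$. Such a constraint is not preserved by composition. The main task here is to find obstructions that survive arbitrary depth.

**Origin of the techniques.** Rearranging small cells is standard in $L^p$ approximation [2, 4, 10, 11]. Placing a dense sequence of targets along the translates of one map goes back to Birkhoff [12]. The mechanism of Theorem 2 resembles the gap between almost-sure and moment stability of random linear systems [13]. In the proof of Theorem 3, Lemma 3 is Runge's method of moving poles, with the degrees recorded. Lemma 4 is Domar's argument [15] for Levinson's $\log\log$ theorem [14], applied on a complex line. Interpolation by holomorphic shears is classical [16].

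## 5 Conclusion

We determined the possible exponent sets of invertible networks built from NODEs. For $d\ge2$, the notions of $L^p$-universality, $1\le p\le\infty$, are pairwise different. The dependence on $p$ that [3] observed for a sequence is therefore also a property of whole architectures. Our constructions do not decide whether a threshold can occur when $\mathcal H$ is a linear space of globally Lipschitz fields and the affine layer is also removed.

# Appendices

Table 1 lists the notation used in the proofs.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $B_R$ | Closed Euclidean ball of radius $R$ about the origin |
| $\mathrm{Diff}_c^\infty$ | Compactly supported smooth diffeomorphisms of $\mathbb R^d$ |
| $\tau_t$ | Translation by $te_1$ |
| $h_*f$ | The field $(Dh\,f)\circ h^{-1}$, whose flow is $h\circ\Phi_f^t\circ h^{-1}$ |
| $\bar u$ | Mean of $u$ over the cube under discussion |
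| $s_+$ | $\max\{s,0\}$ |

## A Proof of Theorem 1

Section A.1 collects the tools, some of which are also used for Theorems 2 and 3. Section A.2 proves part 1, and Section A.3 proves parts 2 and 3.

### A.1 Lemmas and known facts

**Fact 1 ([4, Lemma 5]; [3, Fact 2]).** *If $F\in\mathcal D^2$ and $K\subset U_F$ is compact, then $F=W\circ G$ on $K$ for some $W\in\mathrm{Aff}$ and some compactly supported $C^2$-diffeomorphism $G$.*

**Fact 2 ([3, Lemma 2]).** *If a set of Lipschitz fields approximates every Lipschitz field uniformly on compact sets, then its time-one maps approximate the time-one map of every Lipschitz field uniformly on compact sets.*

We also use two elementary observations. First, $E(\mathcal M\circ h)=E(\mathcal M)$ for every smooth diffeomorphism $h$ of $\mathbb R^d$. Second, for every $W\in\mathrm{Aff}$ there are a unit vector $\xi$ and real numbers $\mu,c$ with
$$\xi\cdot W(x)=\mu x_1+c\qquad(x\in\mathbb R^d).\tag{1}$$
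Indeed, take $\xi$ parallel to $A^{-\top}e_1$, where $A$ is the linear part of $W$.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and correspondingly let $\Lambda$ be $\mathbb Z$ or $\mathbb Z+\sqrt{-1}\,\mathbb Z$. The lattice $\eta\Lambda$ divides $\mathbb F$ into half-open intervals or squares, called *$\eta$-cells*. Their products are the $\eta$-cells of $\mathbb F^n$, indexed by $\Lambda^n$. An *$\eta$-step function* is a map $\varphi:\mathbb F\to\eta\Lambda$ that is constant on each cell and zero on all but finitely many. A *shear* is a map $x\mapsto x+\varphi(x_i)e_j$ with $i\ne j$. It is an *$\eta$-step shear* if $\varphi$ is an $\eta$-step function.

**Lemma 1 (Rearrangement by shears).** *Let $n\ge2$, let $F:\mathbb F^n\to\mathbb F^n$ be continuous, let $K$ be compact, and let $\varepsilon>0$. There are $\lambda\in(0,1)$, $\eta>0$ and $\eta$-step shears $S_1,\dots,S_{2n-1}$ with the following property. For $x\in K$, put $x^{(0)}=\lambda x$ and $x^{(l)}=S_l(x^{(l-1)})$. Then $\|x^{(2n-1)}-F(x)\|<\varepsilon$, and every coordinate of every $x^{(l)}$ has modulus at most $\|F\|_{\infty,K}+\varepsilon$.*

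*Proof.* Choose $\zeta>0$ so that $F$ oscillates by less than $\varepsilon/3$ on each $\zeta$-cell meeting $K$. Let $A\subset\Lambda^n$ be the finite set of indices of these cells. For $k\in A$, choose $y_k$ within $\varepsilon/3$ of a value of $F$ on that cell, so that the second coordinates of the $y_k$ are distinct. For a large integer $N$, the map $\iota(k)=k_1+Nk_2+\dots+N^{n-1}k_n$ is injective on $A$.

Put $\eta=\lambda\zeta$, and let $k'$ be the index of the $\eta$-cell containing $y_k$. For small $\lambda$, the entries $k'_2$ are distinct. Multiplication by $\lambda$ sends the $\zeta$-cell $k$ to the $\eta$-cell $k$. We then move it as follows:
$$k\ \mapsto\ (\iota(k),k_2,\dots,k_n)\ \mapsto\ (\iota(k),k_2',\dots,k_n')\ \mapsto\ k'.$$
The first arrow takes $n-1$ step shears, depending on $x_2,\dots,x_n$ respectively. The second takes $n-1$ step shears depending on $x_1$, which exist because $\iota$ is injective. The third takes one step shear depending on $x_2$.

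Each coordinate of each $x^{(l)}$ is within $O(\lambda)$ of zero or of the corresponding coordinate of $y_k$, and $x^{(2n-1)}=y_k+O(\lambda)$. Taking $\lambda$ small proves the lemma. ∎

Call $x\in K$ *$\delta$-regular* if every coordinate of $\lambda x$ is at distance at least $2\delta$ from the cell boundaries. The same then holds for every $x^{(l)}$, because step shears move points by lattice vectors. The other points of $K$ form a set of measure $O(\delta)$ as $\delta\to0$.

**Lemma 2 (Approximation with controlled support).** *Let $d\ge2$, let $F:\mathbb R^d\to\mathbb R^d$ be bounded and measurable, and let $R\ge\sqrt d\,(\sup\|F\|+1)$. Some sequence in $\mathrm{Diff}_c^\infty$, supported in $B_{2R}$, converges to $F$ almost everywhere on $B_R$.*

*Proof.* It suffices to obtain convergence in measure. By Lusin's theorem, we may assume that $F$ is continuous, with the same bound. Apply Lemma 1 with $K=B_R$ and $\varepsilon<1$. Replace each step function $\varphi$ by a smooth $\tilde\varphi$ that agrees with it outside the $\delta$-neighborhood of the cell boundaries.

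Multiply the fields $(\log\lambda)x$ and $\tilde\varphi(x_i)e_j$ by a smooth cutoff that equals one on $B_R$ and is supported in $B_{2R}$. Under their successive time-one maps, a $\delta$-regular point follows the polygon $x,x^{(0)},\dots,x^{(2d-1)}$, which lies in $B_R$. Now take $\varepsilon$ small, and then $\delta$ small. ∎

### A.2 Proof of part 1

For $I=\emptyset$, take the span of two constant fields. We therefore assume $1\in I$. Write $x=(x_1,y)$ with $y=(x_2,\dots,x_d)$, and put $Q=[0,1]^{d-1}$. Norms with no indicated domain are taken over $Q$. They are nondecreasing in the exponent.

**Step 1: a function with prescribed integrability.** We choose smooth functions $b_j:\mathbb R\to[0,1]$, $j\ge0$, supported in $(0,1)$ and with $b_0\not\equiv0$. We require that $w=\sum_jb_j$ be finite everywhere and that
$$w\in L^p(0,1)\iff p\in I.$$

If $I=[1,\infty]$, take $b_j=0$ for $j\ge1$. Otherwise, place rescaled copies of one bump function on disjoint intervals $J_m\subset(0,1)$, $m\ge1$, and list the $m$-th copy $2^m$ times. Then $w$ is unbounded, and $\int w^p$ is a positive multiple of $\sum_m2^{mp}|J_m|$. With $c>0$ small, the choices
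$$|J_m|=c\,2^{-m\kappa},\qquad |J_m|=c\,m^{-2}2^{-m\kappa},\qquad |J_m|=c\,2^{-m^2}$$
give $[1,\kappa)$, $[1,\kappa]$ and $[1,\infty)$, respectively.

Take a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[3,\infty)$ and $0\le\chi'\le1/2$. Put
$$w_a=b_0+\sum_{j\ge1}\chi(a-3j)b_j,\qquad\sigma(x)=x-w_{x_1}(x_2)e_1.$$
Then $w_a=b_0$ for $a\le3$, and $w_a$ increases to $w$ as $a\to\infty$. Since $\partial_1\sigma_1\in[1/2,1]$, the map $\sigma$ is a smooth diffeomorphism. We regard $w$ and $w_a$ as functions on $Q$ through the coordinate $x_2$.

**Step 2: the change of coordinates.** The set $\mathrm{Diff}_c^\infty$ is separable for the uniform distance. Choose a sequence $(\gamma_k)_{k\ge1}$ in it such that every element is the uniform limit of a subsequence. Choose increasing radii $R_k\to\infty$ with $R_1\ge\|w\|_1$ and $\operatorname{supp}\gamma_k\subset B_{R_k}$.

If $I\ne[1,\infty]$, choose exponents $q_k\notin I$ such that every $q\notin I$ satisfies $q\ge q_k$ for large $k$. By monotone convergence, we can choose $t_k$ so that, with $a_k:=t_k-R_k$,
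$$t_{k+1}-t_k\ge3R_{k+1},\qquad\|w_{a_k}\|_{q_k}\ge(k+5)R_k.\tag{2}$$
If $I=[1,\infty]$, we impose only the first condition.

The balls $t_ke_1+B_{R_k}$ are disjoint and locally finite. Let $\Gamma$ equal $\tau_{t_k}\circ\gamma_k\circ\tau_{-t_k}$ on the $k$-th ball and the identity elsewhere. Put $h=\Gamma\circ\sigma$.

**Step 3: the two vector fields.** For a smooth function $c$ on $\mathbb R$, let $f_c=h_*(c(x_1)e_1)$.

Suppose first that $c$ has compact support. The field $\sigma_*(c(x_1)e_1)$ depends only on $(x_1,x_2)$, vanishes for large $|x_1|$, and equals $c(x_1)e_1$ for $x_2\notin(0,1)$. Pushing it forward by $\Gamma$ changes it on only finitely many balls. Hence $f_c$ and all its derivatives are bounded.

By summing a partition of unity with sufficiently small positive coefficients, we obtain a bounded function $c_1>0$ such that $f_{c_1}$ and all its derivatives are bounded. In the global coordinate $\theta(s)=\int_0^s dr/c_1(r)$, the field $c_1\partial_s$ is $\partial_\theta$. Choose a smooth compactly supported $\beta$ with $\int\beta=1$, and define $c_2$ by $c_2\partial_s=\beta(\theta)\partial_\theta$. Set
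$$\mathcal H=\operatorname{span}\{f_{c_1},f_{c_2}\}.$$

Let $P$ be the group generated by the flows of $\operatorname{span}\{c_1,c_2\}$ on $\mathbb R$. Then $\mathrm{INN}_{\mathcal H}=\mathcal M\circ h^{-1}$, where
$$\mathcal M=\{(x_1,y)\mapsto W(h(\alpha(x_1),y))\mid W\in\mathrm{Aff},\ \alpha\in P\}.$$
It remains to prove $E(\mathcal M)=I$.

We first check that $P$ approximates every translation of the $s$-line uniformly on compact sets. In the coordinate $\theta$, it contains the flows of all translates of $\beta$. By the Lie–Trotter formula, it approximates the flows of their linear combinations. These combinations approximate $\beta*\pi$ on compact sets for every polynomial $\pi$. Convolution with $\beta$ is a bijection on polynomials, so they approximate every continuous function. Fact 2 now gives the time-one map of every compactly supported smooth field. On a compact set, any translation of the $s$-line agrees with such a map.

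**Step 4: $I\subset E(\mathcal M)$.** By Step 3, $\mathcal M$ approximates each map $W\circ\Gamma_k\circ\sigma_k$ uniformly on compact sets, where
$$\Gamma_k=\tau_{-t_k}\circ\Gamma\circ\tau_{t_k},\qquad\sigma_k(x)=x-w_{x_1+t_k}(x_2)e_1.$$
By (2), a point of the $l$-th ball, $l\ne k$, is at distance at least $2\max\{R_k,R_l\}$ from $t_ke_1$, and $\Gamma$ moves it by at most $2R_l$. Thus $\Gamma_k(z)=\gamma_k(z)$ for $\|z\|<2R_k$, and $\|\Gamma_k(z)\|\le2\|z\|$ otherwise.

Fix $\gamma\in\mathrm{Diff}_c^\infty$. Along a subsequence, $\Gamma_k\to\gamma$ locally uniformly and $\|\Gamma_k(z)\|\le2\|z\|+C$. Also,
$$\sigma_k(x)\to\Theta(x):=x-w(x_2)e_1,\qquad\|\sigma_k(x)\|\le\|x\|+w(x_2).$$
For finite $p\in I$, dominated convergence shows that $\mathcal M$ approximates $\gamma\circ\Theta$ in $L^p(K)$ for every compact $K$.

Let $F$ be bounded and continuous. The map $\Theta$ is a measure-preserving bijection. Apply Lemma 2 to $F\circ\Theta^{-1}$, obtaining maps $\tilde\gamma_j$ supported in $B_{2R}$. Where $\|\Theta\|\le R$, we have $\tilde\gamma_j\circ\Theta\to F$ boundedly almost everywhere. Elsewhere, $\|\tilde\gamma_j\circ\Theta-F\|\le3\|\Theta\|$. Therefore
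$$\limsup_{j\to\infty}\|\tilde\gamma_j\circ\Theta-F\|_{p,K}\le3\,\big\|\Theta\,\mathbf 1_{\{\|\Theta\|>R\}}\big\|_{p,K}.$$
The right-hand side tends to zero as $R\to\infty$. Hence $p\in E(\mathcal M)$.

If $\infty\in I$, then $\sigma_k=\Theta$ is a smooth diffeomorphism, and $\mathcal M$ approximates every $W\circ\gamma\circ\Theta$ uniformly on compact sets. Fact 1, applied to $F\circ\Theta^{-1}$ for $F\in\mathcal D^2$, and mollification give $\infty\in E(\mathcal M)$.

**Step 5: $E(\mathcal M)\subset I$.** Fix $q\notin I$. For $a\in\mathbb R$ and $y\in Q$, let $u_a(y)$ be the first coordinate of $h(a,y)$.

The first coordinate of $\sigma(a,y)$ is at most $a$. So $u_a=a-w_a$ for $a<a_1$, and
$$|u_a-(a-w_a)|\le2R_k\qquad\text{for }a_k\le a<a_{k+1}.$$
In the latter range, (2) and $\|w\|_1\le R_k$ give
$$\|u_a-\bar u_a\|_1\le6R_k,\qquad\|u_a-\bar u_a\|_{q_k}\ge kR_k.$$
Since $w_a$ is never constant, no $u_a$ is constant. The functions
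$$v_a=\frac{u_a-\bar u_a}{\|u_a-\bar u_a\|_1}\in L^1(Q)$$
depend continuously on $a$, and they are independent of $a$ for sufficiently negative $a$. Moreover, $\|v_a\|_q\to\infty$ as $a\to\infty$. Consequently,
$$\{v_a:\|v_a\|_q\le M\}\ \text{is relatively compact in }L^1(Q)\text{ for every }M.\tag{3}$$

Suppose that $q\in E(\mathcal M)$, and put $F_m(x)=(\cos2\pi jmx_2)_{j=1}^d$. By Lemma 2, $F_m$ is an $L^1$-limit on $[0,1]^d$ of diffeomorphisms that are bounded there by a constant depending only on $d$. Approximating these in $L^q$, we find $G_m\in\mathcal M$ with
$$\|G_m\|_{q,[0,1]^d}\le C,\qquad\|G_m-F_m\|_{1,[0,1]^d}\le1/m.$$
By Chebyshev's inequality, some slice $\{x_1\}\times Q$ satisfies the same estimates with $3C$ and $3/m$. On this slice, $G_m=W_m\circ h(s_m,\cdot)$ for some $s_m\in\mathbb R$.

Apply (1) to $W_m$, and subtract means over $Q$. We obtain unit vectors $\xi_m$ and numbers $\mu_m$ such that $\psi_m:=\xi_m\cdot F_m$ satisfies
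$$\|\mu_mv_{s_m}\|_q\le6C,\qquad\|\mu_mv_{s_m}-\psi_m\|_1\le6/m.\tag{4}$$
We have $|\psi_m|\le\sqrt d$ and $\int_Q\psi_m^2=1/2$. Hence $1/(2\sqrt d)\le\|\psi_m\|_1\le\sqrt d$, and $|\mu_m|$ is bounded above and away from zero for large $m$.

By (3) and (4), the $v_{s_m}$ lie in a compact subset of $L^1(Q)$. The Riemann–Lebesgue lemma then gives $\mu_m\int_Qv_{s_m}\psi_m\to0$. By (4), the same quantity tends to $1/2$. This contradiction proves part 1. ∎

### A.3 Proof of parts 2 and 3

*Part 2.* Every element of the model has the form $G=W\circ\Phi_f^t$, where $f$ is a fixed $L$-Lipschitz field. The case $f=0$ is immediate.

Otherwise, choose a closed ball $B$, a coordinate $i$ and $s_0>0$ with $e^{Ls_0}<2$ such that $f_i$ does not vanish on $K=\bigcup_{0\le s\le s_0}\Phi_f^s(B)$. Along each of these trajectory segments, $x_i$ varies monotonically by at least some $r>0$. Put $F(x)=(\cos(2\pi jx_i/r))_{j=1}^d$.

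For every unit vector $\xi$ and every $x\in B$, the function $s\mapsto\xi\cdot F(\Phi_f^s(x))$ is continuous and not monotone on $[0,s_0]$. The monotone functions form a closed subset of $L^1(0,s_0)$. By compactness, the distance to this subset is at least some $c>0$, uniformly in $(\xi,x)$.

On the other hand, Grönwall's inequality shows that every trajectory $z(s)$ of $f$ satisfies
$$\|\dot z(s)-\dot z(0)\|\le(e^{Ls}-1)\|\dot z(0)\|.$$
Hence $\dot z(0)\cdot z(s)$ is monotone on $[0,s_0]$. Apply this to the nonconstant trajectory $z(s)=\Phi_f^{t+s}(x)$, where $x\in B$. Since $W$ is invertible, $s\mapsto\xi\cdot G(\Phi_f^s(x))$ is monotone for some unit vector $\xi$. Integrating over $B$ gives
$$c\,|B|\le\int_B\int_0^{s_0}\|(G-F)(\Phi_f^s(x))\|\,ds\,dx\le s_0e^{dLs_0}\|G-F\|_{1,K}.$$
The model is therefore not dense in $L^1(K;\mathbb R^d)$. By Lemma 2, its exponent set is empty.

*Part 3.* For $d=1$, all maps in the model are monotone. If monotone functions converge in $L^1$ on an interval to a continuous function, they converge uniformly on compact subsets of its interior. Applying $L^1$-universality on a slightly larger interval therefore gives $\sup$-universality. ∎

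## B Proof of Theorem 2

**The networks.** Write $a=(x_1)_+$ and $b=|x_2|$, and put $z=-7e_1$. Define
$$f_0(x)=-x+2\min\{a,(2a-b)_+\}\,e_1+(2+\kappa)\operatorname{sgn}(x_2)\min\{b,2(3a-b)_+\}\,e_2,$$
$$f_1(x)=-(7-|x_1|)_+\,e_1.$$

In the coordinate $y=x-z$, consider the fields $\pm y$, $\pm e_j$ and $\pm(y_i)_+e_j$ with $i\ne j$. Clip each of their components to $[-\beta(y),\beta(y)]$, where $\beta(y)=5(6-\max_l|y_l|)_+$. We call the results the *local fields*. They are unchanged for $y\in[-5,5]^d$, and they vanish for $y\notin(-6,6)^d$.

Let $\mathcal H$ be the convex cone generated by $f_0$, $f_1$ and the local fields. Let $\mathcal H'$ have the additional generator $x-z$. For $r\ge0$ we have $\operatorname{sgn}(s)\min\{|s|,r\}=\max\{-r,\min\{s,r\}\}$. So all generators are built from affine maps by sums, maxima and minima, and they are ReLU networks.

**The drift.** For $x_1\le0$, we have $f_0(x)=-x$. For $x_1>0$, the flow of $f_0$ satisfies $|\dot a|\le a$, and
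$$\dot a=a\ \text{ if }b\le a,\qquad\dot a=-a\ \text{ if }b\ge2a,$$
$$\dot b=(1+\kappa)b\ \text{ if }b\le2a,\qquad\dot b=-b\ \text{ if }b\ge3a.$$
The remaining coordinates decay exponentially. For $x_2\ne0$, put
$$V(x)=a\max\{1,(2a/b)^{1/\kappa}\}.$$
This function is locally in $L^p$ for $p<\kappa$. It does not increase along $f_0$. Indeed, where $b\le2a$, the logarithmic derivative of $a(2a/b)^{1/\kappa}$ is at most $(1+1/\kappa)-(1+\kappa)/\kappa=0$. Where $b\ge2a$, we have $V=a$ and $\dot a=-a$.

It follows that $a(t)\le V(x)$ and $b(t)\le\max\{b(0),3V(x)\}$. Hence
$$\|\Phi_{f_0}^t(x)\|\le\|x\|+4V(x)\qquad(t\ge0).$$
While $0<b\le2a$, the ratio $b/a$ grows at logarithmic rate at least $\kappa$. So every trajectory with $x_2\ne0$ enters $\{b\ge2a\}$ and stays there. In that region, $\dot a=-a$ and $\dot b\le-b+2(2+\kappa)a$, so the trajectory tends to zero. Dominated convergence gives
$$\|\Phi_{f_0}^t\|_{p,K}\to0\quad(t\to\infty)\qquad\text{for }p<\kappa\text{ and compact }K.\tag{5}$$

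**The local fields.** Work in the coordinate $y$. We claim that compositions of flows of local fields approximate in measure every continuous map from a compact subset of $B_1$ into $B_1$.

Apply Lemma 1 with $\varepsilon<1/2$, so that all points $x^{(l)}$ lie in $[-3/2,3/2]^d$. The initial contraction is a flow of the clipped field $-y$. Replace each step function by a continuous piecewise linear function that agrees with it outside the $\delta$-neighborhood of the cell boundaries. On $[-2,2]$, this function has the form
$$c_0+\sum_lc_l(s-s_l)_+,\qquad|s_l|\le2.$$

For $|c|\le1/4$, the shear $y\mapsto y+c(y_i-s_l)_+e_j$ is realized exactly on $[-2,2]^d$ by three local flows: translate by $-s_le_i$, flow along $c(y_i)_+e_j$, and translate back. These trajectories stay in $[-5,5]^d$. The constant term is a translation.

Apply the terms in $N$ rounds, with coefficients $c_l/N$. Each $\delta$-regular point stays within $O(1/N)$ of the segment joining its consecutive positions in Lemma 1. For large $N$ it therefore stays in $[-2,2]^d$, and it reaches the next position exactly. This proves the claim.

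**Universality for $p<\kappa$.** Let $F$ be continuous and $K$ compact. Expansions about $z$ are available as the last layer of both models. We may therefore assume $F(K)\subset z+B_1$.

Fix $t_1$ such that $\Phi_{f_1}^{t_1}(B_{1/2})\subset z+B_1$. Put
$$g_0=\Phi_{f_1}^{t_1}\circ\Phi_{f_0}^t,\qquad K'=\{x\in K:\|\Phi_{f_0}^t(x)\|\le1/2\}.$$
The flow of $f_1$ moves points by at most $14$. Any composition $\gamma$ of local flows moves points by at most $12\sqrt d$. Hence, with $C$ depending only on $d$,
$$\|\gamma\circ g_0-F\|\le C\ \text{ on }K',\qquad\|\gamma\circ g_0-F\|\le C\|\Phi_{f_0}^t\|\ \text{ on }K\setminus K'.$$
By (5), we can choose $t$ so that the $L^p$-error on $K\setminus K'$ is small for every $\gamma$. Then choose $\gamma$ close in measure to $F\circ g_0^{-1}$ on $g_0(K')$. Since $g_0$ is bi-Lipschitz, the $L^p$-error on $K'$ is also small.

**Failure for $q\ge\kappa$.** Let $F$ and $K$ be as in the theorem. For a composition $g\in\mathrm{Flow}_{\mathcal H'}$, let $T$ be the sum of the coefficients of $f_0$ in its blocks. Put
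$$K_T=\{x\in K:x_2\le e^{-\kappa T}\},\qquad\text{so that }|K_T|=e^{-\kappa T}.$$
In the region $\{x_1\ge8,\ b\le a\}$, a field in $\mathcal H'$ reduces to the affine field $\theta f_0+\theta'(x-z)$, with $\theta,\theta'\ge0$. There, $\dot a\ge\theta a$, and $b/a$ grows at logarithmic rate at most $\kappa\theta$. So points of $K_T$ never leave this region. Writing $g^1$ for the first coordinate of $g$, we obtain
$$g\text{ is affine on }K_T,\qquad g^1\ge8e^T\text{ on }K_T.\tag{6}$$

If $g\in\mathrm{Flow}_{\mathcal H}$, we also have
$$-13\le g^1(x)\le V(x)\qquad\text{for almost every }x\in K.\tag{7}$$
Indeed, the half-spaces $\{x_1\ge-13\}$ and $\{x_1\le0\}$ are forward invariant under every field in $\mathcal H$. On $\{x_1>0\}$, the local fields vanish, and neither $f_0$ nor $f_1$ increases $V$.

Suppose now that $G_m=W_m\circ g_m\to F$ in $L^1(K)$ in one of the two models, with $W_m=\mathrm{Id}$ in the second. Let $T_m$ correspond to $g_m$. Since $F$ is not affine on any $K_T$, (6) forces $T_m\to\infty$. We claim that, for large $m$,
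$$|g_m^1|\le C(1+\|G_m\|)\qquad\text{on }K.\tag{8}$$

This is clear in the second model. In the first, (1) gives
$$\mu_m\big(g_m^1-\overline{g_m^1}\big)=\xi_m\cdot\big(G_m-\overline{G_m}\big).$$
The $L^1$-norm of the right-hand side is bounded away from zero for large $m$, because $\xi\cdot F$ is nonconstant for every unit vector $\xi$. By (7), the $g_m^1$ are bounded in $L^1(K)$. So $|\mu_m|$ is bounded away from zero, and both means are bounded. This proves (8).

Combining (6) and (8), we obtain, for large $m$,
$$\|G_m-F\|_{q,K}\ge c\,e^{(1-\kappa/q)T_m}$$
with $c>0$. This excludes convergence for $q=\kappa$, and it gives divergence for $q>\kappa$. ∎

## C Proof of Theorem 3

Write $d=2n$, identify $\mathbb R^d$ with $\mathbb C^n$, and put $\ell(z)=\log\log(e^e+\|z\|)$.

### C.1 Two estimates from complex analysis

The first lemma bounds the growth needed to approximate a step function by a polynomial.

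**Lemma 3 (Runge approximation across narrow gaps).** *Let $\varphi$ be an $\eta$-step function on $\mathbb C$, and let $R\ge1$. For all small $\delta>0$, there is a polynomial $P$ with the following properties.*

1. *$|P(z)-\varphi(z)|\le\delta^2$ whenever $|z|\le R$ and $z$ is at distance at least $\delta$ from the cell boundaries.*
2. *$2+|P(z)|\le(2+|z|)^N$ on $\mathbb C$, where $\log N=O(\delta^{-1}\log\delta^{-1})$.*

*Proof.* Applying Cauchy's formula to each cell, we can write $\varphi(z)=\int(z-\zeta)^{-1}d\nu(\zeta)$ off the grid lines. Here $\nu$ is a finite complex measure on a bounded part of these lines. Enlarge $R$ so that $|\zeta|\le R$ on its support.

Fix such a $\zeta$, and let $\omega\in\{1,\sqrt{-1}\}$ be the direction of a grid line through it. Put
$$M=\lceil12R/\delta\rceil,\qquad\zeta_k=\zeta+k\omega\delta/4,\qquad w_k=\frac{\delta}{z-\zeta_k}\qquad(0\le k\le M).$$
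For $z$ as in part 1, we have $|w_k|\le1$ and $w_k=H(w_{k+1})$, where $H(w)=w/(1+\omega w/4)$.

Let $D=3M$, and let $T$ be the Taylor polynomial of $H$ at zero of degree $D$. On $|w|\le2$, we have $|H'|\le4$ and $|T-H|\le4\cdot2^{-D}$. Let $T_\zeta$ be the Taylor polynomial at zero of degree $D$ of $z\mapsto w_M$. Since $|\zeta_M|\ge2R$, its error on $|z|\le R$ is at most $2^{-D}$.

Start from $T_\zeta(z)$ and apply $T$ a total of $M$ times. Each application turns an error $\epsilon\le1$ into an error of at most $4\epsilon+4\cdot2^{-D}$. All errors thus remain below one, and
$$|T^{\circ M}(T_\zeta(z))-w_0|\le4^{M+1}2^{-D}=4\cdot2^{-M}.$$
So $P=\delta^{-1}\int T^{\circ M}\circ T_\zeta\,d\nu(\zeta)$ satisfies part 1 for small $\delta$.

The coefficients of $T$ and $T_\zeta$ have modulus at most one. Hence $2+|T(w)|\le(2+|w|)^D$, and likewise for $T_\zeta$. Part 2 follows with $N=2D^{M+1}$ for small $\delta$. ∎

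The second lemma shows that this growth is essentially necessary.

**Lemma 4 (Domar's $\log\log$ bound).** *Let $s>1$, and let $B\subset\mathbb C^n$ be an open ball. The holomorphic maps $g:B\to\mathbb C^n$ with $\int_B\ell(g)^s\le C$ are uniformly bounded on each compact subset of $B$.*

*Proof.* First let $u\ge e$ be continuous and subharmonic on a planar domain $\Omega$, with $\int_\Omega(\log u)^s\le C'$. For $k\ge2$, let $A_k$ be the area of $\{e^{k-1}\le u<e^{k+1}\}$, and put $r_k=2\sqrt{A_k}+2^{-k}$. Since $\sum_k(k-1)^sA_k\le2C'$, the Cauchy–Schwarz inequality gives
$$\sum_{k\ge k_0}r_k\le2\Big(2C'\sum_{k\ge k_0}(k-1)^{-s}\Big)^{1/2}+2^{1-k_0}.\tag{9}$$
The right-hand side tends to zero as $k_0\to\infty$.

Suppose that $u(\zeta)\ge e^k$ and that the closed disc of radius $r_k$ about $\zeta$ lies in $\Omega$. Then $u\ge e^{k+1}$ somewhere in this disc. Otherwise its mean over the disc would be at most $e^{k-1}+e^{k+1}/(4\pi)<e^k$.

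Now choose $k_0$ so that the right-hand side of (9) is less than $\operatorname{dist}(\zeta,\partial\Omega)$. If $u(\zeta)\ge e^{k_0}$, repeating the preceding step makes $u$ unbounded on a compact subset of $\Omega$. Hence $u(\zeta)<e^{k_0}$, a bound depending only on $s$, $C'$ and that distance.

For the lemma, take the plurisubharmonic function $u=\log(e^e+\|g\|)$, and suppose $z_0+B_{3r}\subset B$. By polar coordinates, some complex line through $z_0$ has the following property: the integral of $(\log u)^s$ over its annulus $r<\|z-z_0\|<3r$ is at most a constant $C'(C,r,n)$. The planar estimate bounds $u$ on the circle of radius $2r$ in this line. The maximum principle then bounds $u(z_0)$. ∎

### C.2 Proof of Theorem 3

**The system.** Let $\mathcal G$ be the group generated by the real-time flows of the complete holomorphic fields
$$z,\qquad c\,e_j,\qquad c\,e^{z_i^2}e_j\qquad(i\ne j,\ c\in\{1,\sqrt{-1}\}).$$
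It contains every shear whose function lies in the complex span $\mathcal E$ of the translates of $e^{\zeta^2}$. We have $\mathcal E=e^{\zeta^2}\operatorname{span}\{e^{a\zeta}:a\in\mathbb C\}$. Differentiation in $a$ shows that the closure of the latter span contains all polynomials. So $\mathcal E$ is dense in the entire functions. Consequently, $\mathcal G$ approximates every finite composition of positive dilations and polynomial shears uniformly on compact sets.

Put $\langle x\rangle=(2+\|x\|^2)^{1/2}$, and define the real-analytic diffeomorphism
$$\rho(x)=x\,\exp\exp\big(\langle x\rangle^\kappa\log^2\langle x\rangle\big).$$
For some $C>0$, it satisfies
$$C^{-1}\langle x\rangle^\kappa\log^2\langle x\rangle\le\ell(\rho(x))\le C\langle x\rangle^\kappa\log^2\langle x\rangle.\tag{10}$$
Let $\mathcal H$ consist of the real multiples of the push-forwards of the above fields by $\rho^{-1}$. Then $\mathrm{Flow}_{\mathcal H}=\rho^{-1}\circ\mathcal G\circ\rho$.

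**Interpolation.** Being dense, the linear space $\mathcal E$ takes arbitrary values on any finite set. Given a finite list of distinct points, $n-1$ shears make their first coordinates distinct, as in Lemma 1. Another $n-1$ shears set the remaining coordinates of the $k$-th point to $k$. One more sets its first coordinate to $k$. Every list can thus be sent to the same standard list, and interpolation follows because $\mathcal G$ is a group.

**Universality for $p=\kappa$.** It suffices to treat the model $\rho^{-1}\circ\mathcal G$. Let $F$ be continuous, let $K$ be compact, and let $\varepsilon>0$. Apply Lemma 1 over $\mathbb C$ to $\rho\circ F$. Replace its step functions by the polynomials of Lemma 3, with $R=\|\rho\circ F\|_{\infty,K}+\varepsilon+1$. Call the resulting composition $g_\delta$.

Let $x$ be $\delta$-regular. After $l$ shears, its image is within $l\delta^2$ of $x^{(l)}$. This follows by induction: for small $\delta$, each coordinate of the image lies in the same cell as that of $x^{(l)}$, at distance at least $\delta$ from the boundary. Therefore
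$$\|g_\delta(x)-\rho(F(x))\|\le\varepsilon+(2n-1)\delta^2.$$

On all of $K$, part 2 of Lemma 3, applied to the $2n-1$ shears, gives $\ell(g_\delta)=O(\delta^{-1}\log\delta^{-1})$. By (10),
$$\|\rho^{-1}\circ g_\delta\|^\kappa=O\Big(\frac{1}{\delta\log\delta^{-1}}\Big)\qquad\text{on }K.$$
The points that are not $\delta$-regular have measure $O(\delta)$. Their contribution to $\|\rho^{-1}\circ g_\delta-F\|_{\kappa,K}^\kappa$ is thus $O(1/\log\delta^{-1})$.

Since $\rho^{-1}$ is uniformly continuous on bounded sets, the total error is arbitrarily small if we choose first $\varepsilon$ and then $\delta$ small. Finally, approximate $g_\delta$ uniformly on $K$ by an element of $\mathcal G$. This gives $\kappa\in E(\mathrm{Flow}_{\mathcal H})$.

**Failure for $q>\kappa$.** Since $n\ge2$, there is a rotation $O\in SO(2n)$ that is not complex linear. It commutes with the radial map $\rho$. Suppose that $g_m\in\mathcal G$ and that $\rho^{-1}\circ g_m\circ\rho\to O$ in $L^1(B_1)$.

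Assume that a subsequence is bounded in $L^q(B_1)$. Choose $s\in(1,q/\kappa)$. By (10), the integrals $\int_{\rho(B_1)}\ell(g_m)^s$ are bounded along this subsequence. By Lemma 4 and Montel's theorem, a further subsequence of $g_m$ converges to a holomorphic map on the interior of $\rho(B_1)$. That map must be $\rho\circ O\circ\rho^{-1}=O$, a contradiction.

The $L^q$-errors therefore tend to infinity, and $E(\mathrm{Flow}_{\mathcal H})=[1,\kappa]$. ∎
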